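# A Coin-Tossed Bandwidth Makes Mean-Shift Clustering PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly Stochastic Mean-Shift (DSMS) redraws its bandwidth $h$ at every step, by a rule that makes $h^{-2}$ a martingale. We ask what the algorithm computes when this rule is replaced by a fair coin toss between two values. For the Epanechnikov kernel and any two distinct bandwidths within 5% of each other, we prove that predicting whether two given points end in the same cluster is PSPACE-hard. We also prove that, in a fixed dimension, two of $n$ points can stay half a bandwidth apart for $\exp(n^{\varepsilon})$ steps. Every martingale rule, in contrast, reaches a clustered state in $O(n^5)$ expected steps. Both lower bounds hold for blurring mean-shift too, that is, for the Hegselmann–Krause model with a common random confidence bound.

## 1. Introduction

Mean-shift [3] is a standard way of clustering signals and images when the number of clusters is unknown. In its blurring version (BMS) [4], all data points repeatedly move to a local average. In its stochastic version (SMS) [2], one randomly chosen point moves at a time. Trigano, Sepulcre and Lapidot [1] recently made the bandwidth random as well, and proved that the resulting algorithm, DSMS, almost surely forms stable clusters.

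Under their rule, which they present as a choice made to simplify the proofs, $h_k^{-2}$ is a martingale. A bounded martingale converges, so the bandwidth eventually stops exploring. To keep several scales in play, one would rather draw the bandwidths independently, most simply by tossing a coin between two values. One might expect this to behave like mean-shift with an averaged kernel, especially when the two values are close. How hard is it to find the clustering that this variant returns?

With the Epanechnikov kernel, BMS and SMS are the synchronous and asynchronous Hegselmann–Krause dynamics [5]. For a fixed bandwidth both are tractable. BMS stops after $O(n^4)$ steps in every dimension [6], and the best lower bound is $\Omega(n^3)$ [7, 8]. SMS reaches a clustered state in $O(n^5)$ expected steps at fixed precision [9]. For random bandwidths, Touri and Langbort [10] proved convergence, without a rate.

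Complicated behavior is known in models with more freedom. Averaging and random walks can take exponential time when an adversary chooses the graph at each step [11, 12]. Averaging can simulate Turing machines when the graph is a programmable function of the positions [13]. It can fail to converge when each point has its own radius [14]. Here all points obey the same Euclidean rule and the coin ignores the data, so only the data can be chosen.

We show that this is enough for exponential running time and for PSPACE-hardness. We know of no earlier result of either kind for a common, independently drawn bandwidth. The main step is that the coin allows part of a data set to hold chosen points still for an exponentially long time. These points then act like the closed-minded agents of [15]. The construction borrows slowly moving heavy groups from [7], and the idea that switching creates drift from [11, 12] and from flashing ratchets [16].

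Section 2 defines the algorithms and Section 3 states the results. All proofs are in the appendices.

## 2. Mean-shift with a random bandwidth

Table 1 lists the main notation.

| Notation | Meaning |
|---|---|
| $\mathcal X^{(k)}=[\mathbf x_i^{(k)}]_{i\in[n]}$ | the state at step $k$ |
| $h_-<h_+$ | the smallest and largest bandwidths |
| $R$ | $h_+^2$ |
| $N$ | the size parameter of the constructions |
| $C,\ \varepsilon,\ O(\cdot)$ | constants depending only on $h_+/h_-$ |

*Table 1. Main notation.*

### 2.1. Blurring and doubly stochastic mean-shift

We use the Epanechnikov profile $(1-t)_+$. At bandwidth $h$, a point *sees* all points at distance less than $h$, including itself. *Updating* a point moves it to the mean of the points that it sees.

At step $k$, a bandwidth $h_{k+1}\in[h_-,h_+]$ is drawn. DSMS then updates one point, chosen uniformly and independently of the past and of $h_{k+1}$. BMS updates all points simultaneously. We write $\mathcal F_k$ for the history up to $(\mathcal X^{(k)},h_k)$.

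**Definition 1.** Let $0<\tau<h_-/2$. A state is *$\tau$-clustered* if no two of its points are at a distance in $[\tau,h_-)$.

In such a state, being closer than $\tau$ is an equivalence relation, and its classes are the clusters.

### 2.2. Bandwidth rules

A *martingale rule* satisfies $\mathbb E[h_{k+1}^{-2}\mid\mathcal F_k]=h_k^{-2}$. The rule of [1] is an example. Under the *coin rule*, the $h_k$ are independent and uniform on $\{h_-,h_+\}$.

The following consequence of [10, Theorem 1] shows that a final clustering exists in both cases.

**Theorem 1 (Touri and Langbort).** *Let $x(k+1)=W(k+1)x(k)$, where the $W(k)$ are adapted random stochastic matrices. Suppose that, for some $\gamma>0$ and all $i,j,k$,*
$$W_{ii}(k)\ge\gamma,\qquad \mathbb E[W_{ij}(k+1)\mid\mathcal F_k]\ge\gamma\,\mathbb E[W_{ji}(k+1)\mid\mathcal F_k].$$
*Then almost surely $x(k)$ converges, and $x_i,x_j$ have the same limit whenever $\sum_kW_{ij}(k)=\infty$.*

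This applies to each coordinate of DSMS and BMS, with $\gamma=1/n$. The *final clusters* are the groups of points that share a limit.

## 3. Theoretical results

### 3.1. Martingale rules

The first statement is a benchmark. It combines the submartingale argument of [1] with the energy estimate of [9].

**Proposition 1.** *Under a martingale rule, the expected number of steps at which the DSMS state is not $\tau$-clustered is at most $n^5h_+^2/(2\tau^2)$, in every dimension.*

### 3.2. Pinning property of the coin rule

From now on we use the coin rule and assume that $1<h_+/h_-\le1.05$. After rescaling,
$$h_+^2-h_-^2=48,\qquad R=h_+^2>516,\qquad h_->0.95\,h_+ .$$

Our data consist of heavy groups of coincident points, called *anchors*, and of light points, called *walkers*. The anchors do not see one another. The coin keeps the walkers circulating along a track of anchors, with a visiting frequency that halves from each cell to the next. The walkers pull on the anchors, but these pulls cancel on average. The only exceptions are at the ends of the track, which take exponentially long to reach.

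We first describe the track. For $1\le j\le N$, cell $j$ consists of the following *sites* of $\mathbb Z^3$.

| Site $s$ | $s-(18j,0,j)$ | Reach $t_s$ | Rank $\rho_s$ | $\iota_s$ |
|---|---|---|---|---|
| $a_j$ | $(-13,0,0)$ | 120 | 0 | 0 |
| $b_j$ | $(-7,0,0)$ | 42 | 2 | 2 |
| $c_j$ | $(-2,-3,0)$ | 42 | 3 | 3 |
| $a'_j$ | $(-5,8,1)$ | 120 | 1 | 0 |
| $b'_j$ | $(-10,11,1)$ | 42 | 2 | 2 |
| $c'_j$ | $(-15,8,1)$ | 42 | 3 | 3 |

We delete $c_N$. We then add the mirror image $-s$ of each site, with the same cell number and attributes. Write $s=(u_s,z_s)\in\mathbb Z^2\times\mathbb Z$, and put
$$\psi_s=1+\iota_s+10\big((N+1)^2-z_s^2\big).$$
A site $s'$ is *visible from $s$ at bandwidth $h$* if
$$\|s-s'\|^2+R-t_{s'}<h^2. \tag{1}$$
The *track chain* tosses the coin and jumps to the visible site of highest rank.

**Lemma 1.** *Let $N\ge2$.*

1. *The two sides of (1) always differ by at least 3. The visible site of highest rank exists, is unique, and lies in the same half of the track.*
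2. *On the positive half, the chain is irreducible and hits $a_1$ in $O(N)$ expected steps from any site. An excursion from $a_1$ reaches $b_N$ with probability $2^{1-N}$.*
3. *There is a mirror-symmetric invariant measure $\pi$, of mass between 3 and 6 on each half, with the following property. Let $\omega(s,s')$ be $\pi(s)$ times the number of bandwidths at which $s'$ is visible from $s$. For every site $s'\ne\pm a'_N$ of cell $j$,*

$$\sum_s\omega(s,s')\le C2^{-j},\qquad \sum_s\omega(s,s')(z_s-z_{s'})=0,\qquad \sum_s\omega(s,s')(\psi_s-\psi_{s'})\le-2^{-j-1}. \tag{2}$$

The middle identity cancels the pulls in the $z$ direction. To cancel them in the other directions, we share each anchor between two reflected copies of the track.

**Lemma 2.** *There are constants $d_0,m$ such that, for large $N$, one can construct $N^{O(1)}$ anchor positions in $\mathbb R^{d_0}$, each labelled by a site, and $N^{O(1)}$ sets of anchors called copies. Each copy $\gamma$ contains $m$ anchors of each label $s$, with centroid $B_{\gamma,s}$. Moreover:*

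1. *Distinct anchors are more than $h_++1$ apart. Every centroid is more than $0.8h_+$ from every anchor.*
2. *Let the anchor $A$ have label $s'$. If $A\notin\gamma$, then $\|B_{\gamma,s}-A\|>h_++1$. If $A\in\gamma$, then $\|B_{\gamma,s}-A\|^2$ is within 2 of the left side of (1).*
3. *Each anchor $A$ belongs to exactly two copies $\gamma,\gamma'$. If its label $s'$ is visible from $s$, then, with $\mathbf e_z$ the last basis vector,*
$$B_{\gamma,s}+B_{\gamma',s}-2A=2(z_s-z_{s'})\mathbf e_z+O(N^{-6}).$$

We call this structure a *scaffold*. It can hold other points in place.

**Proposition 2.** *Let $N$ be large, and let $\mathcal Y$ be a state of at most $N$ points in $\mathbb R^d$. Let $p_1,\dots,p_J$ be distinct positions, and call the points of $\mathcal Y$ that start at $p_i$ "pinned at $p_i$". Suppose that $d'=d+J(2d_0+1)\le N$.*

*One can add $N^{O(1)}$ points in $\mathbb R^{d'}\supset\mathbb R^d$ so that the following holds for both DSMS and BMS. Let $\zeta$ be the first time that, for some $i$, a point of $\mathcal Y$ not pinned at $p_i$ is within $0.45h_+$ of $p_i$. With probability at least $1-2^{-N/3}$, at every time $k\le\min(\zeta,2^{N/2})$:*

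1. *each point pinned at $p_i$ is within $1/N$ of $p_i$;*
2. *the projection of each added point on $\mathbb R^d$ is within $1/N$ of some $p_i$;*
3. *if $k<\zeta$, no unpinned point of $\mathcal Y$ sees an added point.*

*This remains true if the initial positions are perturbed by at most $N^{-5}$.*

### 3.3. Clustering time and hardness

Pinning just two points gives the first main result.

**Theorem 2.** *Let $1<h_+/h_-\le1.05$. There are a dimension $d$ and an $\varepsilon>0$ such that, for all large $n$, some state of $n$ points in $\mathbb R^d$ has the following property. Under the coin rule, for both DSMS and BMS, with probability at least $1-\exp(-n^\varepsilon)$,*
$$\Big|\,\|\mathbf x_1^{(k)}-\mathbf x_2^{(k)}\|-h_-/2\,\Big|\le n^{-\varepsilon}h_-\qquad\text{for all }k\le\exp(n^\varepsilon).$$

These two points see each other at every step, yet they do not approach each other.

Pinning many points allows us to build a computer, which gives the second main result.

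**Theorem 3.** *Fix rational bandwidths with $1<h_+/h_-\le1.05$, and a language $\mathcal L$ in PSPACE. From a word $w$ one can compute, in polynomial time, a state with rational coordinates that has the following property. Under the coin rule, for both DSMS and BMS, with probability at least $0.9$,*
$$\mathbf x_1\text{ and }\mathbf x_2\text{ lie in the same final cluster}\iff w\in\mathcal L .$$

In Theorem 3 the dimension grows polynomially with the length of $w$. The theorem implies that, unless BPP = PSPACE, no polynomial-time randomized algorithm samples the final clustering to within total variation distance $1/5$.

**Remark 1.** Theorem 2 does not depend on the jump of the weights at the edge of the window. In its proof, every squared distance, except those between two walkers, stays at least $1/2$ away from $h_\pm^2$. The weights between walkers are only bounded from above. The proof therefore applies unchanged to any smooth convex profile, supported on $[0,1]$, that is affine on $[0,1-1/(2R)]$.

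### 3.4. Consequences for convergence diagnosis

Stopping at the first $\tau$-clustered state does not avoid Theorem 3. In the hard instances, pinned points stay at distance about $0.9h_+$ from their supports until the answer has been irreversibly recorded. The first clustered state therefore already contains the answer. Under a martingale rule, that state is reached in polynomial expected time.

Theorem 2 also rules out an efficient substitute for the objective function of [1], such as one built from an averaged kernel. Suppose that a function from states to $[0,1]$ never decreases in expectation under the coin rule, and gains at least $\delta$ in expectation at each state that is not $\tau$-clustered. The expected number of such steps is then at most $1/\delta$. Hence $\delta\le2\exp(-n^\varepsilon)$ for large $n$.

## 4. Conclusion

The martingale structure of the DSMS bandwidth guarantees that a clustered state is reached in polynomial expected time. An arbitrarily small independent jitter can make this time exponential in a power of $n$, and makes the output PSPACE-hard to predict.

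These are worst-case statements. The constants $d$ and $1/\varepsilon$ are very large, and the instances are too big to simulate. We have not treated bandwidths drawn uniformly from a whole interval, nor the bi-, tri- and quadweight kernels. In those cases the averaging weights vary with the positions, and our stability argument does not apply.

## Appendix A. Proof of Proposition 1

Let $L_h=\sum_{i<j}(1-\|\mathbf x_i-\mathbf x_j\|^2/h^2)_+\in[0,n^2/2]$. At bandwidth $h$, let point $i$ see $n_i$ points and have shift vector $\mathbf m_i$. Updating it lowers the sum of its squared distances to the other points it saw by $(n_i+1)\|\mathbf m_i\|^2$. So $L_h$ rises by at least $n_i\|\mathbf m_i\|^2/h^2$.

Suppose that $\tau\le\|\mathbf x_p-\mathbf x_q\|<h_-$. Let $\mathbf e$ be the unit vector from $\mathbf x_p$ to $\mathbf x_q$, and let $I=\{i:\langle\mathbf x_i-\mathbf x_p,\mathbf e\rangle\le0\}$. In $\sum_{i\in I}n_i\langle\mathbf m_i,\mathbf e\rangle$, the pairs inside $I$ cancel and the other pairs contribute nonnegative terms. This sum is thus at least $\tau$. By Cauchy–Schwarz, $\sum_in_i\|\mathbf m_i\|^2\ge\tau^2/n^2$.

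Since $L_h$ is convex in $h^{-2}$, Jensen's inequality gives $\mathbb E[L_{h_{k+1}}(\mathcal X^{(k)})\mid\mathcal F_k]\ge L_{h_k}(\mathcal X^{(k)})$. Hence $L_{h_k}(\mathcal X^{(k)})$ is a submartingale, and it gains at least $\tau^2/(n^3h_+^2)$ in expectation at each unclustered step. Summing over $k$ proves the claim. ∎

## Appendix B. Proof of Lemma 1

Up to mirror symmetry, all squared distances between distinct sites are at least 129, with these exceptions:

| Pairs | Squared distance |
|---|---|
| $b_jc_j,\ a'_jb'_j,\ b'_jc'_j$ | 34 |
| $a_jb_j$ | 36 |
| $c_ja_{j+1}$ | 59 |
| $a'_jc'_{j+1}$ | 65 |
| $a_jc'_j,\ b_ja'_j$ | 69 |
| $a'_jc'_j$ | 100 |
| $a_1,\,-a_1$ | 104 |

At $h_-$ and $h_+$, the thresholds in (1) are 72 and 120 for reach 120, and $-6$ and 42 for reach 42. This gives the margin of 3 and the following transitions. Sites that do not exist are to be omitted.

| From | Visible at $h_-$ | Jump at $h_-$ | Also visible at $h_+$ | Jump at $h_+$ |
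|---|---|---|---|---|
| $a_j$ | $a_j$ | $a_j$ | $b_j$, and $-a_1$ if $j=1$ | $b_j$ |
| $b_j$ | $a_j,a'_j$ | $a'_j$ | $b_j,c_j$ | $c_j$ ($b_N$ if $j=N$) |
| $c_j$ | $a_{j+1}$ | $a_{j+1}$ | $b_j,c_j$ | $c_j$ |
| $a'_j$ | $a'_j$ | $a'_j$ | $b'_j$ | $b'_j$ |
| $b'_j$ | $a'_j$ | $a'_j$ | $b'_j,c'_j$ | $c'_j$ |
| $c'_j$ | $a_j,a'_{j-1}$ | $a'_{j-1}$ ($a_1$ if $j=1$) | $a'_j,b'_j,c'_j$ | $c'_j$ |

The chain moves outward along the unprimed sites, and turns back with probability $1/2$ at each $b_j$ with $j<N$. It returns along the primed sites, spending a bounded expected time in each cell. This proves parts 1 and 2.

Comparing inflow and outflow at each site shows that
$$\pi(a_j)=\pi(b'_j)=\pi(c'_j)=2^{-j},\qquad\pi(b_j)=\pi(c_j)=2^{-j-1},\qquad\pi(a'_j)=2^{1-j}$$
is invariant, with the one exception $\pi(b_N)=2^{-N}$. Cell $j$ has mass $6\cdot2^{-j}$ on each half.

The next table lists the nonzero weights with $s\ne s'$ and the last sum of (2), both in units of $2^{-j}$.

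| $s'$ | Weights $\omega(s,s')$ | Last sum |
|---|---|---|
| $a_1$ | $c'_1$: 2; $-a_1$: 1; $b_1$: 1 | $-52$ |
| $a_j,\ j\ge2$ | $c_{j-1}$: 2; $c'_j$: 2; $b_j$: 1 (2 if $j=N$) | $\le-24$ |
| $a'_j,\ j<N$ | $b_j$: 1; $c'_{j+1}$: 1; $b'_j$: 2; $c'_j$: 1 | $-8$ |
| $b_j$ | $a_j$: 1; $c_j$: 1/2 | $\le-3/2$ |
| $c_j$ | $b_j$: 1/2 | $-1/2$ |
| $b'_j$ | $a'_j$: 2; $c'_j$: 1 | $-3$ |
| $c'_j$ | $b'_j$: 1 | $-1$ |

Only the first two entries of the first three rows have $z_s\ne z_{s'}$. Their height differences are $(1,-2)$, $(-1,1)$ and $(-1,1)$, so the weighted sums vanish. This proves (2). ∎

## Appendix C. Proof of Lemma 2

**Construction.** Put $m=\lceil R\rceil$, $g=\lceil3h_+\rceil$ and $P=18gN^6$. The *color* of a pair $(s,l)$, with $l\in[m]$, records the half of the track containing $s$, which of the six letters it carries, its cell number modulo $g$, and $l$. Let $\mathcal C$ be the set of $12gm$ colors, and let
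$$\mathbb G=(\mathbb Z/P)^2\times(\mathbb Z/P)^{\mathcal C},\qquad q_{s,l}=(u_s,\mathbf e_{\mathrm{color}(s,l)})\in\mathbb G .$$
Let $\Lambda$ be the subgroup generated by the $q_{s,l}$, and let $\Sigma(v)$ be the sum of the color coordinates of $v$. Two generators of the same color differ by a multiple of $(18g,0;0)$. Therefore:

> (∗) An element of $\Lambda$ with zero color part is a multiple of $(18g,0;0)$.

Give the first two coordinates the scale $r=1$, and give the color of $(s,l)$ the scale $r=\sqrt{R-t_s}$. Define $\Phi$ on $\mathbb G$ by sending each coordinate $v_i$ to
$$\frac{r_iP}{2\pi}\Big(\cos\frac{2\pi v_i}P,\ \sin\frac{2\pi v_i}P\Big).$$

An anchor is a triple $(v,s,l)$ with $v\in q_{s,l}+2\Lambda$ and $\Sigma(v)=1$. Its label is $s$ and its position is $(\Phi(v),z_s)$. Thus $d_0=24gm+5$.

A copy is a pair $(\sigma,\lambda)$ with $\sigma=\pm1$, $\lambda\in2\Lambda$ and $\Sigma(\lambda)=1-\sigma$. It consists of the anchors $(\lambda+\sigma q_{s,l},s,l)$.

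Since $P$ is even, the color of an anchor is the only color coordinate at which $v$ is odd.

**Part 3.** The anchor $(v,s',l')$ lies in exactly the two copies $(\pm1,v\mp q_{s',l'})$. Their anchors of label $s$ have group elements $v\pm(q_{s,l}-q_{s',l'})$. For bounded $w$, we have $\Phi(v+w)+\Phi(v-w)-2\Phi(v)=O(1/P)$. Averaging over $l$ gives the claim.

**Distances between anchors.** If the color parts of two anchors differ, they differ in at least two coordinates, because their sums agree. The distance is then at least $\sqrt{2(R-120)}-o(1)>1.23h_+$.

Otherwise the two anchors have the same color. Either their heights differ by at least $g$, or their labels agree and, by (∗), their first coordinates differ by a nonzero multiple of $18g$. In every case the distance exceeds $h_++1$.

**Distances inside a copy.** For $w=O(N)$, the map $w\mapsto\Phi(\lambda+w)$ is within $O(N^{-4})$ of an affine isometry for the norm $(\sum r_i^2w_i^2)^{1/2}$. So for $A\in\gamma$ with label $s'$,
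$$\|B_{\gamma,s}-A\|^2=\|s-s'\|^2+R-t_{s'}\pm(R-t_s)/m+o(1).$$
The last two terms total at most 2 in absolute value.

**Remaining distances.** Let $\gamma=(\sigma,\lambda)$, and let $A=(v,s',l')$ be any anchor. The color part of $B_{\gamma,s}$ is within $\sqrt{R/m}\le1$ of that of $\Phi(\lambda)$. Since $\Sigma(v-\lambda)=\sigma$, at least one color coordinate of $v-\lambda$ is nonzero. Hence
$$\|B_{\gamma,s}-A\|\ge\sqrt{R-120}-1-o(1)>0.8h_+ .$$
If two color coordinates are nonzero, the distance exceeds $1.23h_+-1>h_++1$.

Suppose that exactly one is nonzero and that $A\notin\gamma$. By parity and (∗), $v-\lambda-\sigma q_{s',l'}$ is a nonzero multiple of $(18g,0;0)$. We may assume that $|z_s-z_{s'}|\le2h_+$. The first coordinate of any site is within 33 of 18 times its height, so the first coordinates of $s$ and $s'$ differ by at most $36h_++66$. On the first circle, $A$ and $B_{\gamma,s}$ are therefore separated by an arc of length at least $18g-36h_+-66>15h_+$. The corresponding chord exceeds $h_++1$. ∎

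## Appendix D. Proof of Proposition 2

**Step 1: the added points.** For each $i$, take a new coordinate direction $\boldsymbol\nu_i$ and two scaffolds, each in its own block of $d_0$ new coordinates. In each scaffold, choose one anchor of label $a_1$ and call it the *hook*. Translate the scaffolds so that their hooks lie at $p_i\pm0.9h_+\boldsymbol\nu_i$.

In each copy $\gamma$, put $W=N^7$ walkers at $B_{\gamma,a_1}$ and $W$ walkers at $B_{\gamma,-a_1}$. Let $M$ be $N^{21}$ times the number of walkers in one scaffold. Put $MN^{6\rho_s}$ points at each anchor of label $s$.

Set $\Psi_s=N^{-5}\psi_s$, so that $N^{-5}\le\Psi_s\le CN^{-3}$. Each walker $w$ stays attached to its copy $\gamma(w)$ and carries a site $s_w$, initially $\pm a_1$. When $w$ is updated, $s_w$ makes the jump of the track chain for the current bandwidth. Call a time *good* if:

- **(G1)** each point of an anchor $A$ of label $s$ satisfies $\|\mathbf x-A\|_\infty\le\Psi_s+N^{-6}$;
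- **(G2)** each walker satisfies $\|\mathbf x_w-B_{\gamma(w),s_w}\|_\infty\le\Psi_{s_w}+C_1N^{-6}$;
- **(G3)** the pinned points are within $1/N$ of their positions $p_i$, and all points of $\mathcal Y$ are within $1/N$ of $\mathbb R^d$;
- **(G4)** no walker has reached $\pm b_N$.

The constant $C_1$ is chosen below. Time 0 is good, also after the allowed perturbation. Since $d'\le N$, the Euclidean errors in (G1) and (G2) are $O(N^{-5/2})$.

**Step 2: interactions at a good time $k<\zeta$.** By Lemmas 1 and 2, the points of one anchor see each other and see no other anchor. A walker and an anchor see each other exactly when the anchor belongs to the walker's copy and its label is visible from $s_w$. Different scaffolds are at squared distance at least $1.62R-o(1)$.

A point pinned at $p_i$ sees both of its hooks, since $0.9h_+<h_-$. The other points of these two scaffolds are at squared distance at least $(0.81+0.64)R-o(1)$ from it. Any other point of $\mathcal Y$ is at squared distance at least $(0.81+0.45^2)R-o(1)>R$ from these two scaffolds. Thus the three conclusions of the proposition hold at good times.

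When a walker is updated, the anchors of highest rank carry all but an $O(N^{-6})$ fraction of the points it sees. It lands within $O(N^{-6})$ of the mean of their points. This preserves (G2) for a suitable $C_1$.

A pinned point sees two hooks of $M$ points each and at most $N$ other points. An unpinned point of $\mathcal Y$ sees only points of $\mathcal Y$. So (G3) is preserved too.

By Lemma 1 and a union bound, (G4) fails by time $2^{N/2}$ with probability at most $N^{O(1)}2^{-N/2}$. Until it fails, the anchors of label $\pm a'_N$ see only their own points and satisfy (G1). It remains to control the other anchors.

**Step 3: one update of an anchor.** Fix an anchor $A$ with $M'$ points and label $s'\ne\pm a'_N$ in cell $j$. Fix a signed basis vector $\mathbf e$, and put
$$\theta=N^{-14},\qquad y(\mathbf x)=\langle\mathbf x-A,\mathbf e\rangle-\Psi_{s'},\qquad U=\frac1{M'}\sum_{\mathbf x\text{ in }A}e^{\theta M'y(\mathbf x)} .$$
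Initially $U\le1$. For each of the $4W$ walkers $w$ of the two copies containing $A$, define
$$f_w(s,h)=\mathbf 1\{s'\text{ visible from }s\text{ at }h\}\Big(\langle B_{\gamma(w),s}-A,\mathbf e\rangle+\Psi_s-\Psi_{s'}+(C_1+1)N^{-6}\Big).$$
Put $f_0=3h_+N$ if $A$ is a hook, and $f_0=0$ otherwise.

Suppose that a point of $A$ is updated at bandwidth $h$, at a good time before $\zeta$, and sees $r\le5W$ points outside $A$. Let $\Xi$ be the sum of $y$ over these $r$ points, and let $\bar y$ be the mean of $y$ over the points of $A$. The new position $\mathbf x'$ satisfies
$$M'y(\mathbf x')=\frac{M'}{M'+r}\,(M'\bar y+\Xi).$$
We have $|\Xi|\le2h_+r$. For large $N$ this gives $e^{\theta\Xi}\le1+\theta\Xi+\theta^2\Xi^2\le1+\theta(\Xi+rN^{-6})$. By Jensen's inequality and (G2),
$$e^{\theta M'y(\mathbf x')}\le\max\{1,Ue^{\theta\Xi}\}\le1+U\Big(1+\theta f_0+\theta\sum_wf_w(s_w,h)\Big). \tag{3}$$

Let $\bar\pi$ be $\pi$ normalized on one half of the track. Write $\langle f\rangle$ for the mean of $f(s,h)$ under $\bar\pi$ and the coin. We sum over both halves and both copies, and apply part 3 of Lemma 2 and then (2). This gives $\sum_w\langle f_w\rangle\le-C^{-1}WN^{-5}2^{-j}$. Since hooks have $j=1$, it follows that
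$$f_0+\sum_w\langle f_w\rangle\le-C^{-1}N^22^{-j},\qquad f_0+\sum_w\langle|f_w|\rangle\le CN^72^{-j}. \tag{4}$$

**Step 4: a tilted eigenvector.** We use the standard tilting method for Markov additive processes [17], and prove the estimate that we need.

Let $\mathsf P$ be the transition matrix on one half of the track. Let $\mathsf F$ be a matrix whose off-diagonal entries vanish wherever those of $\mathsf P$ do. Suppose that its maximal absolute row sum satisfies $\|\mathsf F\|\le CN^7$.

For large $N$, the matrix $I+\mathsf P+\theta\mathsf F$ is nonnegative and irreducible. The Perron–Frobenius theorem gives $\phi>0$ with
$$(\mathsf P+\theta\mathsf F)\phi=(1+\mu)\phi,\qquad\max\phi=1,\qquad|\mu|\le\theta\|\mathsf F\| .$$
Hence $\|(I-\mathsf P)\phi\|_\infty\le2\theta\|\mathsf F\|$. The difference $\phi(s)-\phi(a_1)$ is the expected sum of $(I-\mathsf P)\phi$ along the chain, from $s$ until it hits $a_1$. By Lemma 1,
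$$1-CN\theta\|\mathsf F\|\le\phi\le1. \tag{5}$$
Integrating the eigenvalue equation gives $\mu\,\bar\pi(\phi)=\theta\,\bar\pi(\mathsf F\phi)$. Together with (5), this yields
$$\mu\le\theta\,\bar\pi(\mathsf F\mathbf 1)+C\theta N^{-6}\,\bar\pi(|\mathsf F|\mathbf 1). \tag{6}$$
In the applications below, (4) bounds the total error in (6) by $C\theta N2^{-j}$. This is smaller than the negative main term, uniformly in $j$.

**Step 5: the escape probability.** For DSMS, apply Step 4 to each walker, with the diagonal matrix of entries $\frac12\sum_hf_w(s,h)$. This gives $\phi_w$ and $\mu_w$. Put $V=U\prod_w\phi_w(s_w)$. These matrices have bounded norm, so (5) gives $U/2\le V\le U$. We sum over the choice of the updated point and use (3), (4) and (6). At good times before $\zeta$, we obtain
$$\mathbb E[V_{k+1}-V_k\mid\mathcal F_k]\le\frac1n\Big(1+V_k\Big(\theta f_0+\sum_w\mu_w\Big)\Big)\le1 .$$

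For BMS, all walkers use the same coin. They therefore occupy a common site $s$, once the two halves are identified. Apply Step 4 to
$$\mathsf F(s,s'')=\frac12\sum_{h:\ s\text{ jumps to }s''}\Big(f_0+\sum_wf_w(s,h)\Big),$$
and put $V=U\phi(s)$. Again $U/2\le V\le U$. By (3), (4) and (6),
$$\mathbb E[V_{k+1}\mid\mathcal F_k]\le1+(1+\mu)V_k\le1+V_k .$$

In both cases, stop at the first time that is not good, at $\zeta$, or at $\lfloor2^{N/2}\rfloor$, whichever comes first. The stopped value of $V$ has mean at most $1+2^{N/2}$. A failure of (G1) for $A$ and $\mathbf e$ forces
$$V\ge\frac{\exp(N^{-20}M')}{2M'}\ge e^N .$$
Markov's inequality and a union bound over the $N^{O(1)}$ pairs $(A,\mathbf e)$ finish the proof. ∎

## Appendix E. Proof of Theorem 2

Apply Proposition 2 to two points on a line, pinned at $0$ and at $h_-/2>0.47h_+$. The resulting dimension is $4d_0+3$. While both points are within $1/N$ of these positions, $\zeta$ has not occurred. So, with probability at least $1-2^{-N/3}$, they stay there for $2^{N/2}$ steps.

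The state has at most $N^C$ points. Given $n$, take $N=\lfloor n^{1/C}\rfloor$, and place the missing points together, far from the convex hull of the others. They never interact with the others and can only delay their updates. Any $\varepsilon<1/C$ works. ∎

## Appendix F. Proof of Theorem 3

**Step 1: a token system.** Consider a directed graph without loops or cycles of length two. Its vertices are divided into parts, no edge joins different parts, and each part holds one token. Each edge $e=(x,y;o)$ goes from $x$ to $y$ and has a *guard* vertex $o$ in another part. Parallel edges with different guards are allowed. An edge is *enabled* when $x$ and $o$ are occupied, and the token at $x$ may then move to $y$.

Take a deterministic one-tape machine that decides $\mathcal L$ and uses only cells $1,\dots,K$ on input $w$, with $K$ polynomial in $|w|$. We may assume that its alphabet is $\mathbb Z/3$ and that its head moves at every step.

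Tape cell $i$ gets a part with vertices $(i,0),(i,1),(i,2),(i,\dagger)$. The head gets one further part. For each instruction "in state $q$ at cell $i$, on reading $\alpha$, write $\beta$ and go to state $q'$ at cell $i'$", include these edges:

- $\mathrm{read}(q,i)\to\mathrm{write}(q,i,\alpha)$, guarded by $(i,\alpha)$;
- $(i,\eta)\to(i,\eta+1)$ for each $\eta\ne\beta$, guarded by $\mathrm{write}(q,i,\alpha)$;
- $\mathrm{write}(q,i,\alpha)\to\mathrm{read}(q',i')$, guarded by $(i,\beta)$.

If $q'$ is accepting or rejecting, replace $\mathrm{read}(q',i')$ by $\mathrm{end}(+,1)$ or $\mathrm{end}(-,1)$, respectively. For $i\le K$ and $\eta\in\mathbb Z/3$, also include:

- $(i,\eta)\to(i,\dagger)$, guarded by $\mathrm{end}(\pm,i)$;
- $\mathrm{end}(\pm,i)\to\mathrm{end}(\pm,i+1)$, guarded by $(i,\dagger)$.

Start from the configuration that encodes $w$. Exactly one edge is enabled at each stage, until all tokens are at sinks. The head token is then at $\mathrm{end}(+,K+1)$ if $w\in\mathcal L$, and at $\mathrm{end}(-,K+1)$ otherwise.

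**Step 2: the geometry.** Let $\kappa$ be the number of tokens. Let $\ell$ be a sufficiently large polynomial bound on the number of sites in the next table, and put $Q=\ell^3$. All the vectors $\mathbf e_x$, $\mathbf f_s$, $\mathbf n_1$, $\mathbf n_2$ below are orthonormal.

| Site | Position | Reach $t_s$ | Multiplicity |
|---|---|---|---|
| node of vertex $x$ | $12\mathbf e_x$ | 120 | $Q$ |
| gate of edge $(x,y;o)$ | $8\mathbf e_x+3\mathbf e_y+4\mathbf e_o$ | $41-\dfrac{2(48\kappa-2)}{2Q+\kappa}$ | $Q^2$ |
| bridge $xy$, shared by parallel edges | $5\mathbf e_x+7\mathbf e_y$ | 45 | $Q^3$ |

For each site $s$, put the stated number of pinned points at each of the two positions $s\pm\sqrt{R-t_s}\,\mathbf f_s$. Visibility between sites is again given by (1). Each token is one unpinned point, initially at its node. The squared distances that we need are:

| From | To nodes | To gates | To bridges |
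|---|---|---|---|
| node $x$ | others: 288 | of edges leaving $x$: 41; others: $\ge64$ | $\ge50$ |
| gate $(x,y;o)$ | $x$: 41; others: $\ge137$ | | $xy$: 41; others: $\ge51$ |
| bridge $xy$ | $y$: 50; others: $\ge98$ | | others: $\ge50$ |

To record the answer, let $\mathbf u_\pm$ be the nodes of $\mathrm{end}(\pm,K+1)$, and put
$$\xi=\mathbf u_++\mathbf u_-+\sqrt{R-160}\,\mathbf n_1,\qquad\xi_\pm=\frac{\xi+\mathbf u_\pm}2,\qquad Y_\pm=\xi_\pm\pm\sqrt{R-60}\,\mathbf n_2 .$$
Place one unpinned point, the *flag* $\mathbf x_1$, at $\xi$. Place $Q^5$ unpinned points at each of $Y_+$ and $Y_-$, and let $\mathbf x_2$ be one of those at $Y_+$.

The squared distance from $\xi$ to $\mathbf u_\pm$ is $R-16$. From $\xi$ to any other site or pinned position, it is at least $R+34$. Each $Y_\pm$ is farther than $h_+$ from $\xi$ and from the other. Its squared distance from $\Pi=\{\mathbf n_1,\mathbf n_2\}^\perp$ is $1.25R-100>R+29$. So the flag and the groups $Y_\pm$ interact with nothing else before the head token reaches $\mathbf u_\pm$.

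Apply Proposition 2 with $N=\ell^{16}$. Return to the original units and round the positions to rationals, within the permitted perturbation, keeping coincident points coincident. This takes polynomial time. The pinning and rounding errors are $O(1/N)$, and all estimates below absorb them.

We work as long as the conclusions of Proposition 2 hold. In what follows, every unpinned point has $o(1)$ components along the $\mathbf f_s$. It therefore stays at least $\sqrt{R-120}-o(1)$ from every pinned position. Distinct pinned positions are also at least this far apart. Inductively, $\zeta$ does not occur.

**Step 3: the simulation.** Call the token at the tail of the enabled edge *active*. Call a token at a node *armed* for an edge if it sees the points of that edge's gate at $h_+$. We maintain three invariants until all tokens are at sinks:

- Every token is within $C\ell/Q$ of a site.
- Inactive tokens are at their nodes and unarmed.
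- The active token is at its node, armed at most for the enabled edge, or else at that edge's gate or bridge.

When the active token reaches the next node, a new stage begins. Initially no token is armed, since the gates have reach less than 41.

All tokens see one another, since $288+o(1)<h_-^2$. The distance table and the multiplicities give the following moves. At $h_+$, an armed token goes to the gate, a token at a gate goes to its bridge, and a token at a bridge stays there. At $h_-$, a token at the gate of $(x,y;o)$ returns to node $x$, and a token at bridge $xy$ goes to node $y$. In the remaining cases, a token stays at its node. Every move ends within $C\ell/Q$ of the stated site.

It remains to check the arming. Whenever an update ends at a node $x$, the token has seen exactly the $2Q$ points of that node and the $\kappa$ tokens. If the tokens were at sites $s_1,\dots,s_\kappa$, its new position is
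$$12\mathbf e_x+\frac1{2Q+\kappa}\sum_i(s_i-12\mathbf e_x)+O(\ell^2/Q^2).$$
For an edge $e=(x,y;o)$, put $S_e=\sum_i\langle s_i,\,-4\mathbf e_x+3\mathbf e_y+4\mathbf e_o\rangle$. The squared distance from the new position to each point of the gate of $e$ is
$$R-\frac{2(S_e+2)}{2Q+\kappa}+O(\ell^2/Q^2).$$
Since $Q=\ell^3$, the token sees the whole gate at $h_+$ if $S_e\ge0$, and none of it if $S_e\le-4$.

The updated token contributes $-48$ to $S_e$ if it was at node $x$. It contributes between $-32$ and $-7$ if it came from a gate or a bridge. Another token contributes 48 at node $o$, zero at any other node, and at most 44 at a gate or bridge. At most one token is away from the nodes. There are two cases.

- If no token is at node $o$, then $S_e\le-4$.
- If a token is at node $o$, then the updated token is the active one, since otherwise two edges would be enabled. All other tokens are then at nodes, so $S_e\ge0$.

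A token thus becomes armed exactly for the outgoing edges whose guards are occupied. This preserves the invariants. The argument uses only the positions before the step, so it covers BMS too.

Four successive updates of the active token, at bandwidths $h_-,h_+,h_+,h_-$, complete a stage from any permitted position. So each block of four steps completes a stage with conditional probability at least $(2n)^{-4}$.

**Step 4: recording the answer.** Suppose that the head token reaches $\mathbf u_+$. The other case is symmetric. All tokens are now at sinks, and they stay there whether or not they see the flag. The first update of the flag at $h_+$ takes it to $\xi_++o(1)$. We have
$$\|\xi_+-Y_+\|^2=R-60<h_-^2,\qquad\|\xi_+-Y_-\|^2=R+12 .$$
Suppose that the points of $Y_+$ are still within $o(1)$ of their initial position at the flag's next update. The flag then sees all of them, none of $Y_-$, and only $O(\ell Q^3)$ other points. So it lands within $o(1)$ of $Y_+$.

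For BMS, that update is the very next step. For DSMS, the points of $Y_+$ may move toward the flag in the meantime. Let $\Delta$ be the sum of their displacements, each measured as a fraction of the distance from $Y_+$ to the flag. An update sets one of these fractions to $(\Delta+1)/(Q^5+1)$. Hence $\Delta$ gains at most $1/n$ per step in expectation. The expected wait for the flag is $n$ steps. By optional stopping, $\Delta$ exceeds 100 during the wait with probability at most $0.01$. Otherwise all the displacements are $O(Q^{-5})$.

At this moment all points lie in three convex sets:

- a ball of radius $o(1)$ around $Y_+$, which contains the flag;
- a ball of radius $o(1)$ around $Y_-$;
- an $o(1)$-neighborhood of $\Pi$, which contains everything else, including the scaffolds.

These sets are more than $h_+$ apart. No later update can move a point out of its set, even after the scaffolds collapse.

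If $w\in\mathcal L$, then $\mathbf x_1$ and $\mathbf x_2$ see each other forever, and they share a limit by Theorem 1. If $w\notin\mathcal L$, the flag has joined $Y_-$, and the two points stay more than $h_+$ apart.

**Step 5: timing.** There are at most $2^\ell$ stages, because no configuration repeats. The expected time spent in Steps 3 and 4 is therefore $O(2^\ell n^4)$. Since $n=N^{O(1)}$ and $N=\ell^{16}$, this is $o(2^{N/2})$. By Markov's inequality and Proposition 2, the total failure probability is at most $0.01+o(1)<0.1$. ∎
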